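# Tracking the Optimal Estimate from Relative Measurements: Almost Linear Total Communication for Monotone Histories with Bounded Anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sensors that must keep their estimates current while their set of relative measurements changes. The radio network is fixed, known and connected, with $n$ nodes and $m$ links. Measurements either only arrive or are only withdrawn, in an unknown order that is independent of the noise. Their number and all numerical scales are polynomially bounded in $n$. The node variables have fixed dimension, and each noise covariance has bounded condition number but need not be diagonal.

We show that an expected total of $m^{1+o(1)}$ short packets suffices for the entire history. Whenever no packet is in transit, every node tied to a reference holds its Best Linear Unbiased Estimate, up to a vanishing fraction of that estimate's own mean square error. It also holds the error covariance up to a factor $1+o(1)$. On networks of bounded degree, even a single computation of the estimate can require $\Omega(m)$ packets. The result concerns total communication only: local computation is unrestricted and can be exponential in our algorithm, and the load is not balanced among the nodes.

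## 1 Introduction

Localization and clock synchronization lead to a common estimation problem. Each node $u$ of a network $\mathbf G=(\mathbf V,\mathbf E)$ has a variable $x_u\in\mathbb R^k$. The variables of a few *reference nodes* are known. The others must be inferred from noisy differences between neighbors. We allow a node $u$ to measure up to $q$ of its links at once, which gives an *observation*

$$\zeta_\alpha=(x_u-x_{v_1},\dots,x_u-x_{v_j})+\nu_\alpha,\qquad j\le q. \tag{1}$$

The noise $\nu_\alpha$ has mean zero and a covariance $P_\alpha$ known to $u$. Different observations are uncorrelated. The case $q=1$ is the model of Barooah, da Silva and Hespanha [1].

These authors asked how few packets a network needs to compute the Best Linear Unbiased Estimate (BLUE). Their Overlapping Subgraph Estimator works on measurements taken once, after deployment. They set aside permanent changes of the measurement graph, since every such change redefines the optimal estimate. Their convergence theorem requires diagonal or equal covariances. They left correlated measurements and the computation of error covariances as open problems.

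In this paper we ask what it costs to follow the optimal estimate through *all* of its redefinitions. We propose the *Subgraph Tracking Estimator* (STE). Consider a fixed, known radio network on which polynomially many observations only arrive or are only withdrawn. Suppose that their covariances have bounded condition numbers and polynomially bounded scales. Then the STE keeps every estimate and error covariance nearly optimal with $m^{1+o(1)}$ packets in total, using unrestricted local computation. On bounded-degree networks, the whole history therefore costs almost no more communication than a single estimate.

### 1.1 Motivation and Related Work

**Optimal Estimation.** The error of the BLUE is a matrix-valued effective resistance [2], and it decreases as measurements accumulate. Iterative estimators for repeated measurements are given in [3, 4]. They exchange messages at every time step and are analyzed as time tends to infinity. We require near optimality after every change, with nodes that are silent most of the time.

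**Distributed Computation.** A single scalar problem can be solved in a nearly optimal number of rounds [5, 6]. Changing problems have been studied mainly on one machine, through dynamic Schur complements [7]. Goranci et al. [8] use the fact that a monotone graph sequence splits into few spectrally stable periods, a fact rooted in online row sampling [9]. Our checkpoints use the same idea. Very recently, incremental effective resistances were maintained in almost linear total time [10].

The data structures of [7, 8, 10] treat scalar weights and answer queries. They do not charge for the distance that information travels. In a network, a region must report to distant nodes at a total cost governed by its *boundary*, however many updates occur inside it. Theorem 2 provides such a bound. To our knowledge it is new even for scalar weights.

Matrix weights raise a second difficulty. Eliminating nodes from a matrix-weighted Laplacian need not produce another one [11], and without conditioning assumptions such systems are as hard as general linear systems [12]. We handle bounded condition numbers using the localization theorem of Schild, Rao and Srivastava [13].

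**Energy Savings.** As in [1], energy is measured in packets. Our model is a multi-hop version of distributed functional monitoring [14]. On a square grid with $\Theta(n)$ changes, solving afresh after each change costs at least order $n^2$ packets. Reporting to a fusion center costs at least order $n^{3/2}$. The STE needs $n^{1+o(1)}$.

### 1.2 Organization

Section 2 defines the estimate and the summaries that regions exchange. Section 3 describes the algorithm and states the results. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 The Optimal Estimate

The network $\mathbf G$ is connected and undirected, with $n\ge2$ nodes and $m$ links. Its topology is known to all nodes, and the value of each reference is known to its neighbors. A known number $N\ge n$ bounds the scales of the problem:

- there are at most $N$ observations;
- every $P_\alpha$ has its eigenvalues in $[1/N,N]$;
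- $\|x_u\|\le N$ for every $u$.

A *packet* carries $O(\log N)$ bits across one link.

At any time some of the observations are *active*. An *event* activates or withdraws one observation, and only the observing node notices it. All observations, including withdrawn ones, obey (1). A node with an unknown variable is *anchored* if a path of actively measured links joins it to a reference. For such a node, $\hat x_u^*$ denotes the BLUE of $x_u$ from the active observations, and $\Sigma_u$ denotes its error covariance.

**Dummy observations.** Let $V_u$ be the set of non-reference nodes among $u$ and its neighbors. To keep all matrices invertible, we give $u$ an always active *dummy* observation of $x_v$ for each $v\in V_u$, with covariance $N^{10}I$. The algorithm sets their values to zero. The analysis treats them as genuine uncorrelated observations until Section 4.5.

**Regions.** For $F\subseteq\mathbf V$ put $V_F=\bigcup_{u\in F}V_u$ and $\partial F=V_F\cap V_{\mathbf V\setminus F}$. Thus $\partial F$ consists of the non-reference endpoints of the links leaving $F$.

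Fix a set $\mathcal A$ of observations made by nodes of $F$, including all their dummy observations. Let $y$ be the BLUE of $x_{\partial F}$ from $\mathcal A$, and write its covariance as $S^{-1}$. Then $S$ is the Schur complement onto $\partial F$ of the information matrix of $\mathcal A$. We call $S$ a *Kron reduction*. Its order is $d=k|\partial F|$, it increases with $\mathcal A$, and for large $N$

$$N^{-10}I\preceq S\preceq N^3I. \tag{2}$$

In particular, $\ln\det S$ varies by at most $13d\ln N$.

Write $A[x]=x^TAx$. For positive definite matrices let
$$\rho(A,B)=\min\{\delta:\ e^{-\delta}A\preceq B\preceq e^{\delta}A\}.$$
This is a metric, and it is invariant under inversion.

**Definition.** A pair $(Z,z)$ is a *$\delta$-summary* of $\mathcal A$ if the matrix $Z$ does not depend on the noise, $z$ is a linear unbiased estimate of $x_{\partial F}$ built from observations made in $F$ (active or not), and
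$$\rho(Z,S)\le\delta,\qquad \operatorname{Cov}(z-y)\preceq\delta S^{-1}.$$

We use two elementary facts.

**(F1)** By the Gauss–Markov theorem, any linear unbiased estimate $y'$ built from $\mathcal A$ satisfies $\operatorname{Cov}(y'-y)=\operatorname{Cov}(y')-S^{-1}$. This applies in particular to the BLUE from a subset of $\mathcal A$.

**(F2)** If $0\prec A\preceq B$, and $B[x]\ge e^\eta A[x]$ on a subspace of dimension $j$, then $j\eta\le\ln\det B-\ln\det A$. This follows from the Courant–Fischer theorem.

## 3 Distributed Tracking of the Optimal Estimate

### 3.1 Two Natural Approaches

A fusion center can collect the observations and return the estimates. Every report then travels a distance that may be as large as the diameter.

Alternatively, regions can exchange Kron reductions along a hierarchy, as in nested dissection and junction tree inference [15, 16]. In the scalar case, a reduction of order $d$ can be compressed to about $d$ words. However, it may change significantly about $d$ times. Each change can be a dense rank-one matrix, so sending either the change or a fresh sparsifier costs about $d^2$ words in total. On the grid, where $d\approx\sqrt n$ and routes have length $\sqrt n$, this again gives $n^{3/2}$ packets.

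The STE uses such a hierarchy, but reduces $d^2$ to almost $d$.

### 3.2 The Subgraph Tracking Estimator Algorithm

Set
$$\tau=(\ln N)^{1/3},\qquad h=\lceil\tau\rceil,\qquad K=5^h(\ln N)^3,\qquad \delta_0=(9K)^{-2h}e^{-2\tau^2}.$$
Note that $\ln(1/\delta_0)=O(\tau^2)$. We write $O^*(f)$ for a quantity bounded by $f\cdot\exp(O(\tau^2\ln\tau))$, which is $fN^{o(1)}$.

Ball growing [17] partitions any subgraph, for any $R\ge1$, into connected clusters of radius at most $R$ while cutting an $O(\log N/R)$ fraction of its links. Let $g=\lceil n^{1/h}\rceil$. Level $h$ consists of the single cluster $\mathbf V$. For $j=h-1,\dots,1$, form level $j$ by partitioning each cluster of level $j+1$ with $R=g^j$. Level $0$ consists of single nodes. A center of each cluster serves as its *head*.

The clusters form a tree whose leaves are the nodes. Each tree edge gives two *arcs*, one in each direction, and is realized by a shortest route between the two heads. The *source* of an arc is the set $F$ of nodes on its sending side. Its *depth* $j\le2h$ is the number of edges in the longest simple tree path that ends with it.

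The algorithm is as follows.

1. On the arc leaving leaf $u$, the sender computes the exact pair $(S,y)$ for the active observations of $u$.
2. On any other arc, the sender fuses the pairs that it has received across its other tree edges (Lemma 4). The sources of those arcs partition the source of this arc.
3. On an arc of depth $j$, the sender passes its current pair to the transmission rule of Theorem 2, with $\delta=(9K)^{j-1}\delta_0$. The rule stays silent until the matrix has changed appreciably. Arcs with $\partial F=\emptyset$ carry nothing.
4. Node $u$ fuses its own pair with the pair received from its parent. From the result it reads off an estimate $\tilde x_u$ and a covariance $\tilde\Sigma_u$.

### 3.3 Asynchronous Updates and Link Failures

Before the first event, one upward and one downward pass initialize all arcs. After that, a node acts only when it notices an event or receives a message. No common clock is needed, and the traffic caused by different events may overlap.

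Messages on each arc arrive in order, after arbitrary finite delays. The covariances, the events and the delays are arbitrary, but are fixed independently of the noise. If a link loses fewer than $\ell_d$ consecutive packets, sending $\ell_d$ numbered copies of each packet restores this model at $\ell_d$ times the cost.

### 3.4 Correctness

**Assumption 1.** *Both of the following hold.*

1. *The history is monotone: all events are activations, or all are withdrawals.*
2. *Every $P_\alpha$ has condition number at most $\kappa$.*

Different covariances may have unrelated sizes and principal axes. Implied constants depend only on $k$, $q$ and $\kappa$. We take $N$ larger than a constant depending on these, which is possible because $N$ is only an upper bound.

**Theorem 1 (Tracking).** *In the model of Sections 2 and 3.3, suppose that Assumption 1 holds, and let $\varepsilon=\exp(-(\ln N)^{2/3})$. Whenever no message is in transit, the STE gives every anchored node $u$*
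$$\mathrm E\big[(\tilde x_u-\hat x_u^*)(\tilde x_u-\hat x_u^*)^T\big]\preceq\varepsilon\Sigma_u,\qquad (1-\varepsilon)\Sigma_u\preceq\tilde\Sigma_u\preceq(1+\varepsilon)\Sigma_u .$$
*The expected number of packets over the whole history is at most*
$$m\exp\big(O((\log N)^{2/3}\log\log N)\big).$$

The algorithm is deterministic. The expectation is needed only because unbounded noise requires words of variable length. The main step is the following statement about a single arc.

**Theorem 2 (One arc).** *Let Assumption 1.2 hold, let $\delta_0\le\delta\le e^{-2\tau^2}/K$, and let $d=k|\partial F|\ge1$. Suppose that a sender holds, one after another, $\delta$-summaries of an increasing or a decreasing sequence of observation sets of $F$. Without knowing the future, it can keep a $K\delta$-summary of the current set at a receiver by sending $O^*(d)$ bits and $O^*(d)$ real numbers in total. After the first step, it transmits only at steps where its matrix changes.*

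**Remark 1.** For $q=1$, diagonal covariances of any condition number split into $k$ scalar problems, each with $\kappa=1$. Equal covariances reduce to $\kappa=1$ by a change of coordinates. Both cases treated in [1] are therefore covered.

**Remark 2.** Monotonicity cannot simply be dropped. Take a path with a reference at one end and scalar Gaussian noise. Give the first link a measurement of variance $1$, and every other link one of variance $n^{-2}$. Now replace the first measurement $n$ times, letting the network settle each time. Every replacement shifts all the $\hat x_u^*$ by a fresh Gaussian amount comparable to their standard deviations. Every node other than the observer must then receive a packet with constant probability. This costs $\Omega(n^2)$ packets.

### 3.5 Performance

The number of links between different clusters of level $j$ is $O(m\log N/g^j)$. Each such link contributes at most four to $\sum_C|\partial C|$, summed over the clusters of that level. Both arcs between a cluster $C$ and its parent have boundary $\partial C$, and their route has at most $g^{j+1}$ links. Hence

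$$\sum_{\text{arcs}}k|\partial F|\cdot(\text{route length})=O(hg\,m\log N)=O^*(m). \tag{3}$$

Theorem 2 and (3) give the packet bound once real numbers are encoded, which is done in Section 4.5.

The bound is almost optimal on networks of bounded degree. Take one reference and one measurement per link. A node that is not adjacent to the reference knows only differences until it receives a packet. So a single estimate already needs $\Omega(n)=\Omega(m)$ packets.

## 4 Proofs

We first show that a Kron reduction has a short description on every subspace. It follows that an entire monotone history has a short description. We then remove the need to know the history in advance, and finally treat the estimates.

Two published results are used. Here $|A|$ is the entrywise absolute value of $A$.

**(L)** [13, Theorem 1.5] If $\Pi$ is the orthogonal projector onto the range of the weighted edge–node incidence matrix of a graph with $n$ nodes, then $\||\Pi|\|=O(\log^2n)$. Loops add zero rows, and splitting an edge into parallel edges does not change this norm. The bound therefore holds for multigraphs.

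**(S)** [18, Theorem 3] For positive semidefinite matrices $B_i$ of order $j$ and $\theta\in(0,1)$, there are weights $w_i\ge0$, of which $O(j/\theta^2)$ are nonzero, with $\sum B_i\preceq\sum w_iB_i\preceq(1+\theta)\sum B_i$.

### 4.1 Describing a Kron Reduction on a Subspace

For scalar weights the next lemma is a form of subspace sparsification [19]. The work lies in extending it to matrix weights.

**Lemma 1.** *Let $0<\eta<1$ with $\ln(1/\eta)=O(\tau^2)$. There is $\beta=O^*(1)$ with the following property. For every Kron reduction $S$ and every subspace $U$ of dimension $j$, some symmetric matrix $R$, specified by $\beta j$ bits, satisfies $|R[x]-S[x]|\le\eta S[x]$ on $U$.*

*Proof.* We may assume $j\ge1$.

*Step 1: comparison with a scalar network.* Merge the references into one ground node. Form a multigraph $G'$ with an edge for each difference in each observation $\alpha$, of conductance $c_\alpha=\|P_\alpha^{-1}\|$. Dummy observations give edges to ground. Let $D$ be the weighted incidence matrix of $G'$, with the ground column deleted, tensored with $I_k$.

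The information matrix is $D^T(I-\Theta)D$, where $\Theta$ is block diagonal with blocks $I-P_\alpha^{-1}/c_\alpha$. Thus $0\preceq\Theta\preceq(1-1/\kappa)I$ and $\||\Theta|\|\le kq$.

Let $D_\partial$ consist of the columns of $D$ belonging to $\partial F$, and let $\Gamma$ project orthogonally onto the span of the other columns. Put $\Phi=(I-\Gamma)D_\partial$. Then $S_0=\Phi^T\Phi$ is the Schur complement of $D^TD$, so $S\preceq S_0\preceq\kappa S$.

The value $S[x]$ is the minimum of $(I-\Theta)[\Phi x+z]$ over $z$ in the range of $\Gamma$. The minimizer satisfies $z=\Gamma\Theta(\Phi x+z)$, so $\Phi x+z=\sum_{i\ge0}(\Gamma\Theta)^i\Phi x$. The minimum equals $(\Phi x)^T(I-\Theta)(\Phi x+z)$. Since $\Phi^T\Gamma=0$, we obtain an expansion familiar from the theory of composites [20]:
$$S=\Phi^T\Big(I-\sum_{i\ge0}\Theta(\Gamma\Theta)^i\Big)\Phi .$$
Let $S'$ retain only the terms with $i<p=\lceil\kappa\ln(3\kappa^2/\eta)\rceil$. The omitted sum has norm at most $\kappa e^{-p/\kappa}$. Hence $|S'[x]-S[x]|\le\frac\eta3S[x]$ for all $x$.

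*Step 2: moving to the boundary.* Scalar grounded Laplacians are closed under Schur complements. So $S_0=D_1^TD_1$, where $D_1$ is the weighted incidence matrix, tensored with $I_k$, of a graph $G''$ on $\partial F$ and ground. Each row of $D_1$ has at most two nonzero entries.

Let $\Pi$ be the projector of (L) for $G'\cup G''$, tensored with $I_k$. Its block with rows in $G'$ and columns in $G''$ is
$$\Pi_{12}=D(D^TD+\bar D_1^T\bar D_1)^{-1}\bar D_1^T,$$
where $\bar D_1$ is $D_1$ padded with zero columns.

Let $\bar x$ be the harmonic extension of a boundary vector $x$ in $G'$. Then $D\bar x=\Phi x$. Both $D^TD\bar x$ and $\bar D_1^T\bar D_1\bar x$ equal $S_0x$ padded with zeros. Therefore $\Pi_{12}D_1x=D\bar x/2$, that is, $\Phi=2\Pi_{12}D_1$. It follows that
$$S'=D_1^TQD_1,\qquad Q=4\Pi_{12}^T\Big(I-\sum_{i<p}\Theta(\Gamma\Theta)^i\Big)\Pi_{12}.$$
The bound (L) applies to $\Pi$. It also applies to $\Gamma$, which is the projector of $G'$ with $\partial F$ merged into ground. Hence $\||Q|\|<\lambda$ for some $\lambda=(\log N)^{O(p)}=O^*(1)$.

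*Step 3: sparse terms.* We use generalized diagonal dominance, as in [21]. The vector $\pi=(\lambda I-|Q|)^{-1}\mathbf 1$ is positive and satisfies $|Q|\pi\le\lambda\pi$. For $a<b$ put
$$v_{ab}=\sqrt{\pi_b/\pi_a}\,e_a+\operatorname{sgn}(Q_{ab})\sqrt{\pi_a/\pi_b}\,e_b .$$
Then $Q+\lambda I-\sum_{a<b}|Q_{ab}|v_{ab}v_{ab}^T$ is diagonal and nonnegative.

Consequently $S'=A^+-A^-$, where $A^+=D_1^T(Q+\lambda I)D_1$ and $A^-=\lambda S_0$. Each of $A^\pm$ is a sum of terms $vv^T$ in which $v$ has at most four nonzero entries. Moreover $A^\pm\preceq2\lambda\kappa S$.

Let the columns of $Y$ be a basis of $U$. For each of the two sums, apply (S) to the matrices $(Y^Tvv^TY)\oplus\|v\|^2$, with $\theta=\eta/(6\lambda\kappa)$. This leaves $O^*(j)$ terms. It changes the form $A^+-A^-$ on $U$ by at most $\frac\eta3S[x]$, and it at most doubles each trace.

The resulting matrix has $O^*(j)$ nonzero entries, each of magnitude at most $N^5$. Round them to multiples of $N^{-12}$. By (2), this adds an error of at most $\frac\eta3S[x]$. Listing the nonzero entries takes $O^*(j)$ bits. ∎

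### 4.2 Describing a Whole History

**Lemma 2.** *Let $\delta$ be as in Theorem 2, and let $M=2^\ell\le N^2$. There is a set $\mathcal C$ of sequences of $M$ positive definite matrices, with $\log_2|\mathcal C|=O^*(d)$, that has the following property. For every monotone sequence $S_0,\dots,S_{M-1}$ of Kron reductions of order $d$, some $C\in\mathcal C$ satisfies $\rho(C_i,S_i)\le\delta$ for all $i$.*

*Proof.* We give a short description of the sequence and let $\mathcal C$ consist of all decoded descriptions. One bit records the direction, so assume that the sequence increases. Put $\eta=(\delta/(4\ell+4))^2$.

Process the dyadic intervals $I=[a,b]$ of $\{0,\dots,M-1\}$ from the top down. Each receives a subspace $U'$ from its parent, and the root receives $\mathbb R^d$. Using Lemma 1, record matrices $R_a$ and $R_b$ that describe $S_a$ and $S_b$ on $U'$. Put $A_I=R_a/(1+\eta)$ and $B_I=R_b/(1-\eta)$. As forms on $U'$,
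$$e^{-3\eta}S_a\preceq A_I\preceq S_a\preceq S_b\preceq B_I\preceq e^{3\eta}S_b .$$

Diagonalize $B_I$ relative to $A_I$ on $U'$. Let $U_I$ be spanned by the eigenvectors with eigenvalue above $e^{7\eta}$, and $W_I$ by the others. Pass $U_I$ to both children of $I$. The decoder can reconstruct all these objects.

*Length.* On $U_I$ we have $S_b\succeq e^\eta S_a$. By (F2),
$$\dim U_I\le(\ln\det S_b-\ln\det S_a)/\eta .$$
In particular, $U_I=\{0\}$ when $a=b$. The intervals of one level are disjoint, so by (2) their dimensions sum to at most $13d\ln N/\eta$. The description therefore has at most $1+2\beta d+52\beta\ell d\ln N/\eta=O^*(d)$ bits.

*Accuracy.* Let $i\in I$, $u\in U_I$ and $w\in W_I$. The form $\Delta=S_i-A_I$ is positive semidefinite on $U'$. It satisfies $\Delta[u]\le S_i[u]$ and $\Delta[w]\le8\eta A_I[w]$. Since $u^TA_Iw=0$, the Cauchy–Schwarz inequality gives
$$\big|S_i[u+w]-S_i[u]-A_I[w]\big|=\big|2u^T\Delta w+\Delta[w]\big|\le(\sqrt{8\eta}+8\eta)\big(S_i[u]+A_I[w]\big).$$
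Thus $S_i[u+w]$ is within a factor $e^{\pm4\sqrt\eta}$ of $S_i[u]+A_I[w]$.

The $\ell+1$ intervals containing $i$ give a decomposition $\mathbb R^d=\bigoplus_{I\ni i}W_I$. Define $C_i[\sum w_I]=\sum A_I[w_I]$. Applying the last estimate along these intervals yields $\rho(C_i,S_i)\le4(\ell+1)\sqrt\eta=\delta$. ∎

### 4.3 Removing Knowledge of the Future

The description in Lemma 2 uses the right end of every interval, which the sender has not yet seen. We replace it by a metric variant of the halving method of online learning [22].

**Lemma 3.** *In the setting of Lemma 2, let a sender see matrices $J_0,J_1,\dots$ one at a time, with $\rho(J_i,S_i)\le\delta$. After seeing $J_i$, it can specify to a receiver a matrix $Z_i$ with $\rho(Z_i,S_i)\le5^h\delta$. This takes $O^*(d+M)$ bits in total.*

*Proof.* Let $H=\log_2|\mathcal C|$. Some $C^*\in\mathcal C$ satisfies $\rho(C_i^*,J_i)\le2\delta$ for all $i$. Both parties maintain a set $\mathcal V\subseteq\mathcal C$ that contains $C^*$, starting from $\mathcal V=\mathcal C$.

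At step $i$, for $0\le j\le h$, put $s_j=2\cdot5^j\delta$ and
$$\mathcal B_j(X)=\{C\in\mathcal V:\rho(C_i,X)\le s_j\},\qquad f_j=\log_2\frac{|\mathcal V|}{|\mathcal B_j(J_i)|}.$$
Then $H\ge f_0\ge\dots\ge f_h\ge0$. Hence some $j<h$ satisfies
$$1+f_j\le(1+H)^{1/h}(1+f_{j+1}).$$
The sender transmits this $j$ and $b=\lceil f_j\rceil$.

Call a positive definite matrix $X$ *heavy* if $|\mathcal B_j(X)|\ge2^{-b}|\mathcal V|$. By a rule agreed in advance, both parties choose a maximal family of heavy matrices whose sets $\mathcal B_j(X)$ are disjoint. The family has at most $2^b$ members. Since $J_i$ is heavy, $\mathcal B_j(J_i)$ meets the set of some member $Z_i$, which the sender names with $b$ bits. Then $\rho(Z_i,J_i)\le2s_j$, so $\rho(Z_i,S_i)\le2s_{h-1}+\delta\le5^h\delta$.

Both parties now keep only those $C\in\mathcal V$ with $\rho(C_i,Z_i)\le3s_j$. The new set contains $C^*$ and lies inside $\mathcal B_{j+1}(J_i)$. So $\log_2|\mathcal V|$ falls by at least $f_{j+1}$, and these decreases sum to at most $H$. The total number of bits is at most
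$$(1+H)^{1/h}(M+H)+O(M\log N).$$
Finally, $H\le N^2$ gives $(1+H)^{1/h}=e^{O(\tau^2)}$. ∎

### 4.4 Proof of Theorem 2

Let $(J,z)$ be the sender's current pair, and put $\delta'=5^h\delta$.

*Checkpoints.* The first step is checkpoint $0$. A later step is a checkpoint if $J$ is at distance more than $4\delta$ from its value at the previous checkpoint. We index quantities by checkpoints.

Then $\rho(S_i,S_{i-1})>2\delta$. By monotonicity, $\ln\det S$ moves by more than $2\delta$ between checkpoints, always in the same direction. So there are at most $1+13d\ln N/(2\delta)$ checkpoints. Let $M=2^\ell=O^*(d)$ be the next power of two, and pad the sequence by repeating its last term. At checkpoint $i$, Lemma 3 gives both parties a matrix $Z_i$ with $\rho(Z_i,S_i)\le\delta'$. This uses $O^*(d)$ bits in total.

*Estimates.* Updating each estimate from its predecessor could accumulate $M$ errors. We use a binary counter, in the manner of Bentley and Saxe [23], so that only $\ell+1$ accumulate.

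At checkpoint $0$, send $\tilde y_0=z_0$. For $i\ge1$, let $p$ be obtained from $i$ by clearing its lowest nonzero binary digit. Both parties choose a basis $a_1,\dots,a_d$ that is orthonormal for $Z_i^{-1}$ and orthogonal for $Z_p^{-1}$. Call $a_j$ *stale* if $|\ln Z_p^{-1}[a_j]|>3\delta'$. The sender transmits $a_j^Tz_i$ for each stale $a_j$. The receiver defines the unbiased estimate $\tilde y_i$ by
$$a_j^T\tilde y_i=\begin{cases}a_j^Tz_i&\text{if }a_j\text{ is stale},\\ a_j^T\tilde y_p&\text{otherwise.}\end{cases}$$
It holds $(Z_i,\tilde y_i)$ until the next checkpoint.

*Number of reals.* On the span of the $a_j$ with $Z_p^{-1}[a_j]>e^{3\delta'}$ we have $S_p^{-1}\succeq e^{\delta'}S_i^{-1}$. On the span of the other stale vectors, the same holds with $i$ and $p$ exchanged. By monotonicity only one kind occurs. By (F2), the number of stale vectors is at most $|\ln\det S_i-\ln\det S_p|/\delta'$.

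The intervals $(p,i]$ have $\ell$ possible lengths, and those of equal length are disjoint. Hence at most $d+13\ell d\ln N/\delta'=O^*(d)$ reals are sent.

*Accuracy.* Let $\sigma_i$ be the least number with $\operatorname{Cov}(\tilde y_i-y_i)\preceq\sigma_i^2Z_i^{-1}$. Then $\sigma_0\le2\sqrt{\delta'}$.

For $i\ge1$, take $a$ with $Z_i^{-1}[a]=1$. Split it as $a'+a''$, with $a'$ in the span of the stale vectors and $a''$ in the span of the others. Both parts have $Z_i^{-1}$-norm at most one, and
$$a^T(\tilde y_i-y_i)=a'^T(z_i-y_i)+a''^T(\tilde y_p-y_p)+a''^T(y_p-y_i).$$
The first two terms have standard deviations at most $2\sqrt{\delta'}$ and $e^{2\delta'}\sigma_p$. By (F1), the third has variance
$$\big|S_p^{-1}[a'']-S_i^{-1}[a'']\big|\le e^{4\delta'}-e^{-4\delta'}\le9\delta'.$$
Thus $\sigma_i\le e^{2\delta'}\sigma_p+5\sqrt{\delta'}$. The recursion reaches checkpoint $0$ within $\ell$ steps, and $\ell\delta'=o(1)$. Therefore $\sigma_i\le6(\ell+1)\sqrt{\delta'}$.

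Until the next checkpoint, the current exact pair $(S,y)$ satisfies $\rho(S,S_i)\le6\delta$. By (F1), $\operatorname{Cov}(y_i-y)\preceq7\delta S^{-1}$. Consequently
$$\rho(Z_i,S)\le\delta'+6\delta,\qquad\operatorname{Cov}(\tilde y_i-y)\preceq100(\ell+1)^2\delta'S^{-1}.$$
Since $\ell=O(\log N)$, both coefficients are at most $K\delta$. ∎

### 4.5 Proof of Theorem 1

**Lemma 4 (Fusion).** *Let $\delta\le1/10$, and let $F$ be the disjoint union of sets $F_j$ with $\delta$-summaries $(Z_j,z_j)$. From these one can compute a $9\delta$-summary of the combined observations. The same holds with $\partial F$ replaced by any subset of $X=\bigcup_j\partial F_j$.*

*Proof.* Let $E_j$ restrict a vector on $X$ to $\partial F_j$. Put $L=\sum E_j^TS_jE_j$ and $\tilde L=\sum E_j^TZ_jE_j$, so that $\rho(L,\tilde L)\le\delta$.

The variables in $V_{F_j}\setminus\partial F_j$ occur only in observations of $F_j$. Eliminating them shows that the BLUE of $x_X$ is $y=L^{-1}\sum E_j^TS_jy_j$, with covariance $L^{-1}$. Define
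$$z=\tilde L^{-1}\sum E_j^TZ_jz_j,\qquad y'=\tilde L^{-1}\sum E_j^TZ_jy_j .$$
Errors from different $F_j$ are uncorrelated, and $Z_jS_j^{-1}Z_j\preceq e^\delta Z_j$. Hence $\operatorname{Cov}(z-y')\preceq\delta e^{2\delta}L^{-1}$ and $\operatorname{Cov}(y')\preceq e^{2\delta}L^{-1}$. By (F1), $\operatorname{Cov}(y'-y)\preceq(e^{2\delta}-1)L^{-1}$. The triangle inequality gives $\operatorname{Cov}(z-y)\preceq9\delta L^{-1}$.

Restricting $z$ and $\tilde L^{-1}$ to a subset of $X$ preserves both bounds. Finally, $\partial F\subseteq X$. ∎

*Propagation.* Imagine that each event produces one message, possibly empty, on every arc directed away from its leaf. Empty messages are not actually sent. They count as delivered as soon as all earlier messages on the arc have been delivered. An empty message leaves the recipient's pairs unchanged, so it triggers no checkpoint.

For each arc, consider the observation set of its source after applying those events whose messages have reached the sender. By Assumption 1.1, these sets form a monotone sequence for any order of delivery.

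We now use induction on depth. By Theorem 2 and Lemma 4, the sender on an arc of depth $j$ always holds a $(9K)^{j-1}\delta_0$-summary of its set. When nothing is in transit, all these sets are the true active ones. For a non-reference node $u$ we have $u\in\partial\{u\}$. Step 4 of the algorithm therefore gives $u$ an $e^{-2\tau^2}$-summary, on its own variable, of all active and dummy observations.

*Removing the dummy observations.* No active observation couples an anchored node to an unanchored one. On the anchored nodes, the information matrix of the real observations is at least $N^{-3}I$. This follows from $P_\alpha^{-1}\succeq I/N$ and the Cauchy–Schwarz inequality along paths to the references.

The dummy observations add at most $N^{-9}I$. They therefore change the covariance by a factor of at most $1+N^{-6}$, which proves the claim about $\tilde\Sigma_u$. By (F1) and the triangle inequality, if the dummy observations were genuine, then $a^T(\tilde x_u-\hat x_u^*)$ would have standard deviation at most
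$$(e^{-\tau^2}+N^{-3})\sqrt{\Sigma_u[a]}. \tag{4}$$

This difference is a linear function of the observation errors. Let $c$ be its vector of coefficients on the dummy errors. Genuine dummy observations would contribute $N^{10}\|c\|^2$ to its mean square. The actual dummy errors are the constants $-x_v$, and there are at most $n^2$ of them. They contribute at most $N^4\|c\|^2$. So (4) also bounds the actual root mean square.

*Finite words.* Every transmitted real and every output is obtained from the observations through $O(h\log N)=O(\tau^4)$ successive linear maps. Each map has absolute row sums $N^{O(1)}$, by (2) and the accuracy of the matrices. The total amplification is therefore $e^{O(\tau^7)}$.

Round each transmitted real to a multiple of $e^{-\tau^8}$. This does not affect any matrix or checkpoint, and it changes each output by at most $N^{-10}$. Since $\Sigma_u\succeq N^{-3}I$, the final mean square is at most $4e^{-2\tau^2}\Sigma_u[a]\le\varepsilon\Sigma_u[a]$.

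Each transmitted real has second moment $e^{O(\tau^7)}$. By Jensen's inequality, its self-delimiting binary code has expected length $O(\tau^8)$. Theorem 2 and (3) now bound the expected number of packets by $O^*(m)$. ∎

## 5 Conclusions

On a fixed, known radio network, the optimal estimate and its error covariance can be tracked through any monotone history of polynomially many observations with almost linear total communication. The covariances need only have bounded condition numbers and polynomially bounded scales, and a bounded number of links measured together by one node may be correlated. The reason is that the entire history of a region can be conveyed, as it unfolds, in a number of bits almost proportional to the size of its boundary.

Three limitations remain. First, Lemma 3 searches a codebook of exponential size, so the theorem establishes what communication is achievable and does not yet give a practical protocol. Second, cluster heads carry more traffic than other nodes. Third, we allow the permanent loss of measurements but not of radio links, which would require the hierarchy itself to change.
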